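# Dimension-Free KL Rates for Smooth Density Models: From Concentration of Measure to Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood converges in Hellinger distance under weak conditions, yet in Kullback–Leibler (KL) divergence it may not converge at all. We determine its worst-case KL risk on smooth models, that is, on densities on $\mathbb R^d$ whose logarithms have curvature $O(\beta)$. We assume neither log-concavity nor anything about likelihood ratios, and no constant depends on $d$. The answer involves one function of the data distribution $P$: its *concentration profile* $\omega_P(t)$, the largest mean squared distance to a set of probability at least $e^{-t}$. Among smooth densities within Rényi-½ divergence $t$ of $P$, the largest KL divergence is $t+\beta\omega_P(t)$, up to universal factors in the value and in the argument. This tells us exactly when the witness condition of Grünwald and Mehta holds for all smooth densities near $P$. For $M$ candidates with condition number $\kappa$ and $r=\log(M/\delta)/n\le1$, the minimax KL risk of proper learning is of order $\kappa r$ under a Poincaré inequality, and of order $r+\kappa r/\log(e+1/r)$ under a log-Sobolev inequality. Maximum likelihood attains both rates.

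**Keywords:** density estimation, fast rates, witness condition, energy-based models, concentration of measure.

## 1 Introduction

Maximum likelihood minimizes empirical log loss, so its natural error measure is the KL divergence from the truth to the estimate. Its general theory, however, gives bounds in Hellinger distance. The two can be far apart, because the estimate may put almost no mass on a region that the sample happened to miss. General results that close the gap make assumptions on the likelihood ratios in the model. These assumptions can fail badly for a standard class in sampling and generative modelling: densities $e^{-V}$ with a Lipschitz score $\nabla V$. We ask what the KL risk of maximum likelihood is on such models.

Our starting point is the analysis of Grünwald and Mehta (2020). They separate a statistical step, which bounds an *annealed* excess risk, from a deterministic step, which converts it into the actual excess risk. The second step rests on their *witness condition*: a predictor must not owe its excess risk almost entirely to very large losses on very rare outcomes. For smooth models we turn this into a geometric question. Large excess loss can only build up far from the region where the fit is good. What matters, therefore, is how far the rare outcomes of $P$ lie from its typical ones. This has consequences in three areas.

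**1. Proper learning in KL divergence.** For $M$ arbitrary candidate densities, an estimator that must select a candidate has no KL guarantee. Estimators that mix the candidates achieve $(\log M)/n$ in expectation (Yang and Barron, 1999), but their best rate at confidence $1-\delta$ is $\log M\log(1/\delta)/n$ (Compton et al., 2026). We find the minimax rates of selection for smooth candidates satisfying a Poincaré or log-Sobolev inequality. When the condition number is bounded, plain maximum likelihood achieves $(\log M+\log(1/\delta))/n$.

**2. Comparison of KL and Hellinger.** Birgé and Massart (1998) bound KL divergence by squared Hellinger distance when likelihood ratios are bounded. Wong and Shen (1995) need only a moment of the ratio, at the price of a logarithm. Jia, Polyanskiy and Wu (2023) obtained a linear bound for Gaussian mixtures with compactly supported mixing measures. They asked whether it can be made dimension-free, which Lee and Ma (2026) confirmed. For smooth densities in general we know of no earlier dimension-free comparison. We settle this general question with matching upper and lower bounds for every smooth $P$.

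**3. Generalized Bayes and general losses.** Our comparison also covers densities far from $P$. It therefore gives expected KL bounds for tempered posteriors on models with unbounded risk. Under a central condition, it extends to other losses that are smooth in the data.

### 1.1 Overview and Main Ideas

Section 2 fixes the setting. Section 7 discusses related work, and the appendices contain the longer proofs.

**Section 3: Annealed risk and the witness condition.** We recall the known statistical step. We also note that the witness condition is equivalent to a linear comparison of KL divergence and squared Hellinger distance.

**Section 4: The strongly log-concave case.** We represent distributions by drifts of a Brownian motion. The KL divergence to a smooth density then becomes a nonnegative functional with curvature bounded from above, so its square root is Lipschitz.

**Section 5: The concentration profile.** Conditioning on a noisy copy of the data splits any smooth $P$ into strongly log-concave patches. A small annealed risk means that most patches are fitted well. On any other patch, the excess risk is at most quadratic in the distance to a well-fitted one. This gives our main result, Theorem 7.

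**Section 6: Rates.** We derive upper bounds for maximum likelihood and generalized Bayes, and lower bounds for all proper estimators.

**Scope.** We do not address computation or optimize constants. The data distribution must itself be smooth. Our lower bounds concern proper estimators only.

## 2 Setting and Technical Preliminaries

We observe $X_1,\dots,X_n$ i.i.d. from $P$ on $\mathbb R^d$, and we identify distributions $P,Q$ with their densities $p,q$. The excess log loss of $Q$ is $L_Q=\log(p/q)$, so that $\mathbf E[L_Q]=\mathrm{KL}(P\|Q)$. We write

$$D(P,Q)=-2\log\int\sqrt{pq},\qquad H^2(P,Q)=\int(\sqrt p-\sqrt q)^2=2\big(1-e^{-D(P,Q)/2}\big).$$

Then $H^2\le D\le\mathrm{KL}$, and $D\le2H^2$ whenever $H^2\le1$.

**Definition 1 (Smooth densities).** Let $\beta>0$. The class $\mathcal P_\beta$ consists of the densities $e^{-V}$ on $\mathbb R^d$ for which $\nabla V$ is $\beta$-Lipschitz. The larger class $\mathcal Q_\beta$ consists of the densities $e^{-W}$ for which $\frac\beta2|x|^2-W(x)$ is finite and convex.

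Let $C_{\rm P}$ and $C_{\rm LS}$ be the best constants in the Poincaré inequality $\mathrm{Var}(f)\le C_{\rm P}\mathbf E|\nabla f|^2$ and the log-Sobolev inequality $\mathrm{Ent}(f^2)\le2C_{\rm LS}\mathbf E|\nabla f|^2$, taken over Lipschitz $f$. We use the following standard facts; see also Bakry et al. (2014).

* **(F1)** If $V-\frac\alpha2|x|^2$ is convex, then $e^{-V}$ has covariance at most $I/\alpha$, and $C_{\rm P}\le C_{\rm LS}\le1/\alpha$. For a product measure, each of $C_{\rm P}$ and $C_{\rm LS}$ is the maximum over the factors.
* **(F2)** For every Borel set $S$, $\mathbf E\,\mathrm{dist}(X,S)^2\le2C_{\rm LS}\log(1/P(S))$. This is the transport inequality of Otto and Villani (2000), applied to $P(\cdot\mid S)$.
* **(F3)** If $f$ is 1-Lipschitz, then $P(f\le\mathbf Ef-s)\le3e^{-s/\sqrt{C_{\rm P}}}$ (Bobkov and Ledoux, 1997).
* **(F4)** A log-concave distribution on $\mathbb R$ has $C_{\rm P}\le12\,\mathrm{Var}(X)$ (Bobkov, 1999).

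## 3 Annealed Risk and the Witness Condition

In the terminology of Grünwald and Mehta (2020), $D(P,Q)=-2\log\mathbf E[e^{-L_Q/2}]$ is the annealed excess risk at learning rate ½. The following bounds on it are known.

**Lemma 2.** (a) Let $\hat P$ maximize the likelihood over a model with $M$ elements that contains $P$. With probability at least $1-\delta$, $D(P,\hat P)\le2\log(M/\delta)/n$.

(b) Let $\Pi_n(dQ)\propto\prod_iq(X_i)^{1/2}\,\Pi_0(dQ)$ be the ½-generalized posterior for a prior $\Pi_0$. Then

$$\mathbf E\,\mathbf E_{Q\sim\Pi_n}D(P,Q)\le\mathrm{Res}_n:=\inf_\Pi\Big\{\mathbf E_{Q\sim\Pi}\mathrm{KL}(P\|Q)+\frac2n\mathrm{KL}(\Pi\|\Pi_0)\Big\}.$$

Part (a) is a union bound: by Markov's inequality, a fixed $Q$ has likelihood at least that of $P$ with probability at most $e^{-nD(P,Q)/2}$. Part (b) is the bound of Zhang (2006); see Lemma 5 and Proposition 6 of Grünwald and Mehta (2020), with $P$ as comparator.

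**Definition 3 (Witness condition; Grünwald and Mehta, 2020).** A set of densities satisfies the $(u,c)$-witness condition if each member $Q$ has $\mathbf E[L_Q\mathbf 1\{L_Q\le u\}]\ge c\,\mathbf E[L_Q]$.

Their Lemma 13 shows that this implies

$$\mathrm{KL}(P\|Q)\le\frac{u+2}{c}\,H^2(P,Q).\tag{1}$$

The converse is elementary.

**Proposition 4.** Let $p,q$ be positive. If $\mathrm{KL}(P\|Q)\le KH^2(P,Q)$, then $Q$ satisfies the $(1+4K,\frac1{2K})$-witness condition.

**Proof.** Write $L=L_Q$. We have $L\ge2(1-e^{-L/2})$, and the right side has mean $H^2$ and is at most 2. Hence $\mathbf E[L\mathbf 1\{L\le u\}]\ge H^2-2P(L>u)$. The variable $L-1+e^{-L}$ is nonnegative with mean $\mathrm{KL}$, so $P(L>u)\le\mathrm{KL}/(u-1)$. Now take $u=1+4K$. ∎

## 4 The Strongly Log-Concave Case

The following lemma is proved in Appendix A.

**Lemma 5.** Let $0<\alpha\le\beta$ and $P,Q\in\mathcal Q_\beta$, where $p=e^{-V}$ and $V-\frac\alpha2|x|^2$ is convex. Put $c=1+\sqrt{\beta/\alpha}$. Every distribution $\nu$ with $\mathrm{KL}(\nu\|P)<\infty$ satisfies

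$$\Big|\sqrt{\mathrm{KL}(\nu\|Q)}-\sqrt{\mathrm{KL}(P\|Q)}\Big|\le c\sqrt{\mathrm{KL}(\nu\|P)}.\tag{2}$$

In particular,

$$\mathrm{KL}(P\|Q)\le(1+c^2)\,D(P,Q).\tag{3}$$

The order $\beta/\alpha$ in (3) cannot be improved. For $P=N(0,1/\alpha)$ and $Q=N(\mu,1/\beta)$, the ratio $\mathrm{KL}/D$ tends to $1+\beta/\alpha$ as $\mu\to\infty$.

## 5 The Concentration Profile

### 5.1 Definition and Main Result

**Definition 6 (Concentration profile).** For $t>0$, let

$$\omega_P(t)=\sup\big\{\mathbf E\,\mathrm{dist}(X,S)^2:\ S\text{ Borel},\ P(S)\ge e^{-t}\big\}\in[0,\infty].$$

For small $t$, an adversary discards about a fraction $t$ of the probability mass. The profile is the largest possible squared-distance cost of moving the discarded mass back to what remains.

**Theorem 7.** Let $P\in\mathcal P_\beta$, in any dimension, and put $\Psi_P(t)=6000\,t+70\,\beta\,\omega_P(60t)$. For all $t>0$,

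$$\frac{t+\beta\,\omega_P(t)}5\ \le\ \sup\big\{\mathrm{KL}(P\|Q):\ Q\in\mathcal Q_{2\beta},\ D(P,Q)\le t\big\}\ \le\ \Psi_P(t).$$

The upper bound is proved in Appendix B. We prove the lower bound here, since we shall reuse its construction.

**Proof of the lower bound.** Let $P(S)\ge e^{-t}$ and $\xi=\mathrm{dist}(\cdot,S)$. Define $Q_S$ by

$$q_S=p\,e^{-\beta\xi^2/2}/Z,\qquad Z=\mathbf E[e^{-\beta\xi^2/2}]\in[e^{-t},1].\tag{4}$$

The function $|x|^2-\xi(x)^2=\sup_{s\in S}(2\langle x,s\rangle-|s|^2)$ is convex, so $Q_S\in\mathcal Q_{2\beta}$. Also $\int\sqrt{pq_S}=\mathbf E[e^{-\beta\xi^2/4}]/\sqrt Z\ge\sqrt Z$. Therefore

$$D(P,Q_S)\le t,\qquad\mathrm{KL}(P\|Q_S)=\frac\beta2\mathbf E\xi^2+\log Z\ge\frac\beta2\mathbf E\xi^2-t.\tag{5}$$

So the supremum is at least $\frac\beta2\omega_P(t)-t$.

Next, as $Q$ ranges over translates of $P$, the value $D(P,Q)$ varies continuously from 0 to $\infty$. Since $\mathrm{KL}\ge D$, the supremum is also at least $t$. Average the two bounds with weights $2/5$ and $3/5$. ∎

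**Corollary 8 (When badness is witnessed).** For $P\in\mathcal P_\beta$, the following are equivalent:

1. For some $t_0,u,c>0$, the set $\{Q\in\mathcal Q_{2\beta}:D(P,Q)\le t_0\}$ satisfies the $(u,c)$-witness condition.
2. $\omega_P(t)=O(t)$ as $t\downarrow0$.

**Proof.** The first statement implies the second by (1) and the lower bound of Theorem 7. The second implies the first by the upper bound, the inequality $D\le2H^2$ for small $D$, and Proposition 4. ∎

Grünwald and Mehta turn a general excess loss into a density by exponentially tilting $P$. Tilting preserves one-sided smoothness, so Theorem 7 extends beyond log loss.

**Corollary 9 (General losses).** Let $P\in\mathcal P_\beta$ and $\eta>0$. Let $L$ be an excess loss such that $\frac\beta2|x|^2-\eta L(x)$ is finite and convex, and assume the central condition $\mathbf E[e^{-\eta L}]\le1$. Then, with $\Psi_P(0)=0$,

$$\eta\,\mathbf E[L]\le\Psi_P(t),\qquad\text{where }t=-2\log\mathbf E[e^{-\eta L/2}].$$

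**Proof.** Let $Z=\mathbf E[e^{-\eta L}]\le1$ and $q=pe^{-\eta L}/Z$. Then $Q\in\mathcal Q_{2\beta}$ and $D(P,Q)=t+\log Z$. Thus
$$\eta\mathbf E[L]=\mathrm{KL}(P\|Q)-\log Z\le\Psi_P(t+\log Z)-\log Z\le\Psi_P(t),$$
because $s\mapsto\Psi_P(s)-s$ is nondecreasing. ∎

### 5.2 Distributions with a Small Profile

**Proposition 10.** For all $t>0$:

(a) $\omega_P(t)\le3C_{\rm P}(t+t^2)$.

(b) $\omega_P(t)\le4C_{\rm LS}\,t/\log(e+1/t)$.

(c) If $P=\pi*N(0,I)$ and the support of $\pi$ has diameter at most $R$, then $\omega_P(t)\le(4R^2+8)t$.

The proof is in Appendix B.

**Example 1 (Likelihood ratios without moments).** Let $P$ be a product of $d$ copies of the density proportional to $e^{-\sqrt{1+x^2}}$. By (F1), (F4) and part (a), every $Q\in\mathcal Q_2$ with $H^2(P,Q)\le1$ has $\mathrm{KL}(P\|Q)\le CH^2(P,Q)$, with $C$ universal. If $S$ is a ball, then $\mathbf E[(p/q_S)^\lambda]=\infty$ for every $\lambda>0$. So the condition of Wong and Shen (1995) fails for densities arbitrarily close to $P$. □

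**Example 2 (Gaussian mixtures).** In part (c), the Hessian of $-\log p$ is $I$ minus a posterior covariance, so $P\in\mathcal P_\beta$ with $\beta=\max\{1,R^2/4\}$. Every mixture $Q=\pi'*N(0,I)$ lies in $\mathcal Q_1$. Hence

$$\mathrm{KL}(P\|Q)\le C(1+R^2)^2\,D(P,Q)$$

in every dimension. The comparison of Lee and Ma (2026) concerns compactly supported mixing measures; here $\pi'$ is arbitrary.

This matters for unconstrained estimators. For an $\varepsilon$-approximate nonparametric maximum likelihood estimator, Ghosh et al. (2026, Theorem 2.1) prove a squared Hellinger bound of order $\varepsilon+(\log n)^{d+1}/n$, and a KL bound that is larger by a logarithm. The display removes that logarithm. □

## 6 Rates for Maximum Likelihood and Generalized Bayes

Throughout this section, $r=\log(M/\delta)/n$.

**Theorem 11 (KL risk of maximum likelihood).** Let $P\in\mathcal P_\beta$ and $\delta\in(0,1)$.

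(a) On every $M$-element model in $\mathcal Q_{2\beta}$ that contains $P$, maximum likelihood satisfies $\mathrm{KL}(P\|\hat P)\le\Psi_P(2r)$ with probability at least $1-\delta$.

(b) Let $t=\log(1/\delta)/n$ and $0<w<\omega_P(t)$. There is a two-element model in $\mathcal Q_{2\beta}$, containing $P$, on which maximum likelihood has $\mathrm{KL}(P\|\hat P)\ge\beta w/2-t$ with probability at least $\delta$.

**Proof.** Part (a) combines Lemma 2(a) with Theorem 7. For (b), choose $S$ with $P(S)\ge e^{-t}$ and $\mathbf E\xi^2\ge w$, and take the model $\{P,Q_S\}$. With probability at least $\delta$ the whole sample lies in $S$. There $q_S/p=1/Z>1$, so $\hat P=Q_S$. Now apply (5). ∎

For $\delta\le1/M$, the two parts match up to universal factors in the value and the argument, and up to the parametric term $t$. Since Theorem 7 is deterministic, Hellinger bounds for infinite smooth models transfer in the same way.

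**Example 3 (Slow rates from heavy tails).** Let $p(x)\propto(1+x^2)^{-(k+1)/2}$ on $\mathbb R$ with $k>2$, so that $P\in\mathcal P_{k+1}$. Then $\omega_P(t)$ is of order $t^{1-2/k}$ as $t\downarrow0$, with constants depending on $k$.

For the lower bound, take $S=[-a,a]$ with $a$ of order $t^{-1/k}$. For the upper bound, every $S$ with $P(S)>1/2$ meets a fixed bounded interval. Moreover, $\mathbf E[X^2\mathbf 1\{X\notin S\}]\le a^2t+\mathbf E[X^2\mathbf 1\{|X|>a\}]$.

For fixed $M$ and $\delta$, the worst-case KL rate of maximum likelihood is therefore exactly $n^{-(1-2/k)}$, although its squared Hellinger error is $O(1/n)$. □

We now turn to arbitrary proper estimators. For a finite model $\mathcal F$, let $\mathcal R(\mathcal F)$ be the infimum of those $\varepsilon$ for which some estimator with values in $\mathcal F$, possibly randomized, has $\Pr(\mathrm{KL}(P\|\hat P)>\varepsilon)\le\delta$ under every $P\in\mathcal F$.

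Let $\mathcal R_{\rm P}(\kappa)$ be the supremum of $\mathcal R(\mathcal F)$ over all $d$, all $\beta$, and all $M$-element models $\mathcal F\subset\mathcal P_\beta$ whose members have $\beta C_{\rm P}\le\kappa$. Define $\mathcal R_{\rm LS}(\kappa)$ likewise, with $C_{\rm LS}$ in place of $C_{\rm P}$.

**Theorem 12 (Minimax rates of proper learning).** Let $M\ge2$, $\delta\le1/32$, $\kappa\ge1$ and $r\le1$. Up to universal constant factors,

$$\mathcal R_{\rm P}(\kappa)\asymp\kappa r,\qquad\mathcal R_{\rm LS}(\kappa)\asymp r+\frac{\kappa r}{\log(e+1/r)}.$$

Maximum likelihood attains both rates.

The proof is in Appendix C. Under a Poincaré inequality, the factor $\kappa$ is paid at every sample size. Under a log-Sobolev inequality it eventually disappears, but only once $1/r$ is exponential in $\kappa$.

Finally, Lemma 2(b) and Theorem 7 give a bound that does not require $P$ to lie in the model.

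**Corollary 13 (Generalized Bayes).** Let $P\in\mathcal P_\beta$ satisfy $\omega_P(t)\le\Lambda t$ for all $t$, as in Proposition 10(b) or (c). For every prior on $\mathcal Q_{2\beta}$,

$$\mathbf E\,\mathbf E_{Q\sim\Pi_n}\mathrm{KL}(P\|Q)\le(6000+4200\beta\Lambda)\,\mathrm{Res}_n.$$

## 7 Discussion & Open Questions

**Conditions on ratios and conditions on the data.** Bounded ratios, the Wong–Shen condition and the witness condition all concern pairs $(P,Q)$. So do the necessary and sufficient conditions of Kaji (2026). They must be checked for every density that an estimator might output. For smooth models, Theorem 7 replaces them with a property of $P$ alone, and shows that the replacement is tight in the worst case.

**Origins of the technique.** The passage from annealed to actual risk, the witness condition and the tilting in Corollary 9 come from Grünwald and Mehta (2020). The drift representation of entropy is due to Föllmer (1985), and its use for geometric inequalities to Borell (2000) and Lehec (2013).

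The closest precursor of Lemma 5 is Chen (2023), who exploits convexity in the space of drifts to sharpen an inequality of Paouris and Valettas (2018). His theorem implies $\mathrm{KL}\le2D$ when $P$ is Gaussian and $\log(q/p)$ is convex with all exponential moments. Our Lipschitz estimate for the Föllmer drift is of a known type (Mikulincer and Shenfeld, 2024).

Conditioning on a noisy observation is the basic step of stochastic localization (Eldan, 2013) and of the proximal sampler (Lee et al., 2021). Gozlan et al. (2011) connect semiconvex functions with transport inequalities.

**Proper and improper estimators.** In expectation, mixing the candidates removes all dependence on $\omega_P$. We do not know the optimal high-probability rate for improper estimators on the classes of Theorem 12. It is at most the smaller of our rate and that of Compton et al. (2026).

**Less smoothness.** We need a one-sided curvature bound on the candidates, but a two-sided bound on $P$. It remains open what replaces $\omega_P$ when $P$ is only assumed to lie in $\mathcal Q_\beta$.

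## Appendix A. Proofs for Section 4

Let $\gamma$ be the standard Gaussian density, and let $B$ be a Brownian motion on a filtered probability space. A *drift* is a progressively measurable process $w$ with $\|w\|^2:=\mathbf E\int_0^1|w_s|^2ds<\infty$. Write $X^w_s=B_s+\int_0^sw$, and let $\mu_w$ be the law of $X_1^w$. We use two facts.

* **(E1)** Every drift satisfies $\mathrm{KL}(\mu_w\|\gamma)\le\frac12\|w\|^2$.
* **(E2)** If $\mathrm{KL}(\nu\|\gamma)<\infty$, then on some such space there is a drift $v$ with $\mu_v=\nu$ and equality in (E1).

The first is Proposition 1 of Lehec (2013), followed by data processing. The second is his Theorem 2, applied to the path measure whose density with respect to Wiener measure is $d\nu/d\gamma$ evaluated at the endpoint.

**Proof of Lemma 5.** Rescale so that $\beta=1$ and $\alpha\in(0,1]$. The functions $\phi=\log(p/\gamma)$ and $\psi=\log(q/\gamma)$ are convex, and so is $\frac{1-\alpha}2|x|^2-\phi$.

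Both $\phi$ and $\psi$ have at most quadratic growth. Indeed, $\psi$ has an affine minorant, and if $g$ is a subgradient of $\psi$ at $x$, then

$$1=\int e^\psi\gamma\ge e^{\psi(x)-\langle g,x\rangle+|g|^2/2}\ge e^{\psi(x)-|x|^2/2}.$$

The same argument applies to $\phi$.

Since $\int e^{\alpha|x|^2/4}p<\infty$ and $\mathrm{KL}(\nu\|P)<\infty$, the Donsker–Varadhan inequality shows that $\nu$ has a finite second moment. Hence $\mathrm{KL}(\nu\|\gamma)<\infty$. We work on the space given by (E2), with its drift $v$.

*Step 1: a drift for $P$.* For $G\sim\gamma$, let

$$U(s,x)=\log\mathbf E\,e^{\phi(x+\sqrt{1-s}\,G)},\qquad b=\nabla_xU,\qquad\theta_s=\alpha+(1-\alpha)s.$$

The bound $\phi(x)\le\frac{1-\alpha}2|x|^2+O(1+|x|)$ makes $U$ finite and continuous on $[0,1]\times\mathbb R^d$. For $s<1$, it is smooth and solves $\partial_sU+\frac12\Delta U+\frac12|b|^2=0$. Also $U(0,0)=0$ and $U(1,\cdot)=\phi$. We claim that

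$$0\preceq\nabla_x^2U(s,x)\preceq\frac{1-\alpha}{\theta_s}I.\tag{6}$$

The lower bound follows from convexity of $\phi$ and Hölder's inequality. For the upper bound, differentiation gives $\nabla^2_xU=\Sigma/(1-s)^2-I/(1-s)$. Here $\Sigma$ is the covariance of the density proportional to $\exp\big(\phi(z)-\frac{|z-x|^2}{2(1-s)}\big)$. Its potential is strongly convex with parameter $\frac1{1-s}-(1-\alpha)=\frac{\theta_s}{1-s}$. So (F1) gives $\Sigma\preceq\frac{1-s}{\theta_s}I$, which proves (6).

Continuity of $U$ and convexity in $x$ show that $b(s,0)$ is bounded. Thus $b$ is Lipschitz in $x$ with linear growth, uniformly in $s$. For any drift $w$, apply Itô's formula to $U(s,X_s^w)$, let $s\uparrow1$, and take expectations. The stochastic integral has mean zero by linear growth, and we obtain

$$\tfrac12\|w\|^2-\mathbf E\phi(X_1^w)=\tfrac12\|w-b(\cdot,X^w)\|^2.\tag{7}$$

For $w=v$, the left side equals $\mathrm{KL}(\nu\|P)$. Hence $u:=v-b(\cdot,X^v)$ has $\|u\|^2=2\,\mathrm{KL}(\nu\|P)$.

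Let $X^\circ$ be the strong solution of $dX_s^\circ=b(s,X_s^\circ)\,ds+dB_s$ with $X_0^\circ=0$, and put $v^\circ=b(\cdot,X^\circ)$. By (E1) and (7),

$$0\le\mathrm{KL}(\mu_{v^\circ}\|P)=\mathrm{KL}(\mu_{v^\circ}\|\gamma)-\mathbf E\phi(X_1^\circ)\le\tfrac12\|v^\circ\|^2-\mathbf E\phi(X_1^\circ)=0.$$

So $\mu_{v^\circ}=P$, and $v^\circ$ gives equality in (E1).

*Step 2: the two drifts are close.* Let $e_s=X_s^v-X_s^\circ$. Then $e_0=0$ and $\dot e_s=v_s-v_s^\circ$. By (6),

$$|v_s-v_s^\circ|\le|u_s|+(1-\alpha)|e_s|/\theta_s.$$

Since $\dot\theta_s=1-\alpha$, it follows that $\frac d{ds}(|e_s|/\theta_s)\le|u_s|/\theta_s$ almost everywhere. Now $\int_0^1\theta_s^{-2}ds=1/\alpha$, so Cauchy–Schwarz gives $|e_s|/\theta_s\le\alpha^{-1/2}(\int_0^1|u|^2)^{1/2}$. Therefore

$$\|v-v^\circ\|\le(1+\alpha^{-1/2})\|u\|=c\sqrt{2\,\mathrm{KL}(\nu\|P)}.\tag{8}$$

*Step 3: extrapolation.* Put $J(w)=\frac12\|w\|^2-\mathbf E\psi(X_1^w)$. By (E1), $J(w)\ge\mathrm{KL}(\mu_w\|Q)\ge0$. The cases of equality give $J(v)=\mathrm{KL}(\nu\|Q)$ and $J(v^\circ)=\mathrm{KL}(P\|Q)$. Since $\psi$ is convex, $J-\frac12\|\cdot\|^2$ is concave.

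Given drifts $w,w'$ and $\lambda>0$, let $w''=w+\lambda(w-w')$. Then $w=(\lambda w'+w'')/(1+\lambda)$, so

$$J(w)\ge\frac{\lambda J(w')+J(w'')}{1+\lambda}-\frac\lambda2\|w-w'\|^2.$$

As $J(w'')\ge0$, this gives $J(w')\le(1+\frac1\lambda)J(w)+\frac{1+\lambda}2\|w-w'\|^2$. Optimizing over $\lambda$ yields

$$\sqrt{J(w')}\le\sqrt{J(w)}+\|w-w'\|/\sqrt2.$$

Apply this to $v$ and $v^\circ$ in both orders, and use (8). This proves (2).

For (3), take $\nu\propto\sqrt{pq}$. Then $\mathrm{KL}(\nu\|P)+\mathrm{KL}(\nu\|Q)=D(P,Q)$. By (2) and Cauchy–Schwarz,
$$\mathrm{KL}(P\|Q)\le\Big(\sqrt{\mathrm{KL}(\nu\|Q)}+c\sqrt{\mathrm{KL}(\nu\|P)}\Big)^2\le(1+c^2)D(P,Q).\qquad∎$$

## Appendix B. Proofs for Section 5

### B.1 Adding Gaussian noise

**Lemma 14.** Let $Y=X+\sigma G$, where $G\sim N(0,I)$ is independent of $X$. For a Borel set $S$ and $\lambda\in(0,1)$, put $f(x)=\Pr(x+\sigma G\in S)$ and $S_\lambda=\{f\ge\lambda\}$. If $S_\lambda$ is nonempty, then

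$$\mathbf E\,\mathrm{dist}(Y,S)^2\le2\,\mathbf E\,\mathrm{dist}(X,S_\lambda)^2+4\sigma^2\log(1/\lambda).\tag{9}$$

If $\varepsilon=\Pr(Y\notin S)<1/2$, then $\Pr(X\notin S_{1/2})\le2\varepsilon$ and

$$\mathbf E\,\mathrm{dist}(Y,S)^2\le2\,\mathbf E\,\mathrm{dist}(X,S_{1/2})^2+8\sigma^2\varepsilon.\tag{10}$$

**Proof.** By (F2) for the Gaussian, $\mathbf E\,\mathrm{dist}(x+\sigma G,S)^2\le2\sigma^2\log(1/f(x))$. For $x\in S_\lambda$, use this directly. For other $x$, use it at a point $x'\in S_\lambda$, together with $\mathrm{dist}(x+\sigma G,S)\le|x-x'|+\mathrm{dist}(x'+\sigma G,S)$, and take the infimum over $x'$. In both cases,

$$\mathbf E\,\mathrm{dist}(x+\sigma G,S)^2\le2\,\mathrm{dist}(x,S_\lambda)^2+4\sigma^2\log\frac1{\max\{f(x),\lambda\}}.$$

This gives (9). For $\lambda=1/2$, the logarithm is at most $2(1-f(x))$, and $\mathbf E[1-f(X)]=\varepsilon$. This gives (10). The probability bound is Markov's inequality. ∎

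### B.2 Proof of the upper bound in Theorem 7

Rescale so that $\beta=1$; this multiplies the profile by $\beta$. As $\Psi_P$ is nondecreasing, we may assume $t=D(P,Q)>0$. Write $L=L_Q$.

*Step 1: patches.* Let $X\sim P$ and $Y=X+G/\sqrt2$. The law of $X$ given $Y=y$ is $P_y\propto p(x)e^{-|x-y|^2}$. Put $Q_y\propto q(x)e^{-|x-y|^2}$. Both lie in $\mathcal Q_4$, and the potential of $P_y$ is 1-strongly convex. So Lemma 5 applies to $(P_y,Q_y)$ with $c=3$.

Write $\mathbf E_y$ for expectation under $P_y$, and define

$$a(y)=\mathbf E_y[L],\qquad m(y)=\mathbf E_y[e^{-L/2}],\qquad z(y)=\mathbf E_y[e^{-L}].$$

These are finite, and $m\le\sqrt z$. Put $h=1-2m+z\ge0$ and $g=a-1+z\ge0$. Averaging over $Y$ gives

$$\mathbf Ez(Y)=1,\quad\mathbf Em(Y)=e^{-t/2},\quad\mathbf Eh(Y)=H^2(P,Q)\le t,\quad\mathbf Eg(Y)=\mathbf Ea(Y)=\mathrm{KL}(P\|Q).$$

Since $\log(dP_y/dQ_y)=L+\log z(y)$, inequality (3) reads

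$$k(y):=\mathrm{KL}(P_y\|Q_y)=a(y)+\log z(y)\le-20\log\frac{m(y)}{\sqrt{z(y)}}.\tag{11}$$

*Step 2: comparing two patches.* The $P_y$ form an exponential family with natural parameter $2y$ and, by (F1), covariance at most $I$. Hence $\mathrm{KL}(P_{y'}\|P_y)\le2|y-y'|^2$. Applying (2) with $\nu=P_{y'}$ gives

$$\mathrm{KL}(P_{y'}\|P_y)+a(y')+\log z(y)=\mathrm{KL}(P_{y'}\|Q_y)\le2k(y)+18\,\mathrm{KL}(P_{y'}\|P_y).$$

Thus, for all $y$ and $y'$,

$$a(y')\le2k(y)-\log z(y)+34|y-y'|^2.\tag{12}$$

*Step 3: the case $t\le1/16$.* Let $S=\{h\le1/4\}$, so that $\Pr(Y\notin S)\le4t$. With $\zeta=\sqrt z$, we have $h=(1-\zeta)^2+2(\zeta-m)$, where both terms are nonnegative.

On $S$, it follows that $\zeta\ge1/2$ and $1-m/\zeta\le h\le1/4$. So (11) gives $k\le20\cdot\frac43h\le27h$. Using $\log\zeta\ge1-1/\zeta$, we also have

$$z-1-\log z=(\zeta-1)^2+2(\zeta-1-\log\zeta)\le(1+2/\zeta)(\zeta-1)^2\le5h.$$

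Hence, on $S$, we have $g=k+(z-1-\log z)\le32h$, and $2k-\log z\le13.5+\log4\le15$.

For $y'\notin S$, take the infimum in (12) over $y\in S$. Since $z\le2+2h$ and $h(y')>1/4$,

$$g(y')\le16+2h(y')+34\,\mathrm{dist}(y',S)^2\le66\,h(y')+34\,\mathrm{dist}(y',S)^2.$$

Therefore $\mathrm{KL}(P\|Q)\le66t+34\,\mathbf E\,\mathrm{dist}(Y,S)^2$. By Lemma 14, $P(S_{1/2})\ge1-8t\ge e^{-16t}$. Inequality (10) with $\sigma^2=1/2$ now yields

$$\mathrm{KL}(P\|Q)\le66t+34\big(2\omega_P(16t)+16t\big)=610\,t+68\,\omega_P(16t).$$

*Step 4: the case $t>1/16$.* Put $\rho=e^{-t/2}$ and $S=\{m\ge\rho/2,\ z\le16/\rho^2\}$. The event $\{m<\rho/2\}$ contributes at most $\rho/2$ to $\mathbf Em(Y)=\rho$. On $\{z>16/\rho^2\}$ we have $m\le\sqrt z\le\rho z/4$, so that event contributes at most $\rho/4$. Thus $\mathbf E[m(Y)\mathbf 1\{Y\in S\}]\ge\rho/4$. Since $\mathbf E[m(Y)^2]\le1$, Cauchy–Schwarz gives $\Pr(Y\in S)\ge e^{-t}/16$.

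On $S$, (11) gives $k\le20(t+\log8)$, and $-\log z\le-2\log m\le t+\log4$. By (12),

$$\mathrm{KL}(P\|Q)=\mathbf Ea(Y)\le41t+85+34\,\mathbf E\,\mathrm{dist}(Y,S)^2.$$

Take $\lambda=e^{-t}/32$ in Lemma 14. From $2\lambda\le\mathbf Ef(X)\le\lambda+P(S_\lambda)$ we get $P(S_\lambda)\ge\lambda$. So (9) and $1<16t$ give

$$\mathrm{KL}(P\|Q)\le109t+321+68\,\omega_P(t+\log32)\le5245\,t+68\,\omega_P(57t).$$

In both cases the bound is at most $\Psi_P(t)$. ∎

### B.3 Proof of Proposition 10

Let $P(S)\ge e^{-t}$ and $\xi=\mathrm{dist}(\cdot,S)$. The function $\xi$ is 1-Lipschitz and its gradient vanishes almost everywhere on $S$. So $\mathbf E|\nabla\xi|^2\le P(S^c)\le1-e^{-t}\le t$.

(a) By Cauchy–Schwarz, $(\mathbf E\xi)^2\le P(S^c)\,\mathbf E\xi^2$, so $\mathrm{Var}(\xi)\ge P(S)\,\mathbf E\xi^2$. Hence $\mathbf E\xi^2\le C_{\rm P}(e^t-1)$, which suffices for $t\le1$. For $t>1$, (F3) with $s=\mathbf E\xi$ gives $\mathbf E\xi\le\sqrt{C_{\rm P}}\,(t+\log3)$. Then $\mathbf E\xi^2\le C_{\rm P}\big(1+(t+\log3)^2\big)\le3C_{\rm P}(t+t^2)$.

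(b) For $t\ge1/4$, use (F2) and $\log(e+4)\le2$. For $t<1/4$, Jensen's inequality gives $\mathrm{Ent}(\xi^2)\ge\mathbf E\xi^2\cdot\log(1/t)$, because $\xi$ vanishes outside a set of probability at most $t$. Thus $\mathbf E\xi^2\le2C_{\rm LS}\,t/\log(1/t)$. Finally, $\log(e+1/t)\le2\log(1/t)$ in this range.

(c) Apply Lemma 14 with $\sigma=1$ and with $\Theta\sim\pi$ in the role of $X$. If $t<1/2$, then $\pi(S_{1/2}^c)\le2t<1$, so $S_{1/2}$ meets the support of $\pi$. Then (10) gives $\mathbf E\xi^2\le4R^2t+8t$. If $t\ge1/2$, take $\lambda=e^{-t}$. Since $\mathbf Ef(\Theta)\ge\lambda$, the set $S_\lambda$ meets the support. Then (9) gives $\mathbf E\xi^2\le2R^2+4t\le(4R^2+4)t$. ∎

## Appendix C. Proofs for Section 6

**Proof of Theorem 12.** The upper bounds follow from Theorem 11(a) and Proposition 10(a) and (b).

For the lower bounds, $c$ denotes a positive universal constant that may change from line to line. We construct models $\{P_1,\dots,P_M\}$ on $\mathbb R^M$ and draw the true index $J$ uniformly. Maximum likelihood with uniform tie-breaking minimizes the average probability of selecting a wrong index. If that probability exceeds $\delta$, then $\mathcal R(\mathcal F)\ge\min_{j\ne k}\mathrm{KL}(P_j\|P_k)$.

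Put $\tau=\sqrt{\delta/M}=e^{-nr/2}$. Since $M/\delta\ge64$, we have $\tau\le1/8$ and $(M-1)\tau\ge4\delta$. Hence

$$\tfrac12\big(1-(1-\tau)^{M-1}\big)\ge\tfrac12(1-e^{-4\delta})>\delta.\tag{13}$$

We write $\bar\Phi$ for the standard normal tail. Its hazard rate at $s\ge0$ is at most $1+s$.

*Step 1: the term $r$.* Choose $s$ with $\bar\Phi(s)=\tau$. Then $s\ge1$, and the hazard bound gives $s^2\ge c\log(M/\delta)$. Let $P_j=N(se_j/\sqrt n,I)$, for which $\beta=C_{\rm P}=C_{\rm LS}=1$.

Maximum likelihood selects the index $k$ that maximizes $s\mathbf 1\{k=J\}+G_k$, where the $G_k$ are independent standard normals. It errs if $G_J\le0$ and $G_k>s$ for some $k\ne J$. By (13), this has probability greater than $\delta$. The pairwise divergences equal $s^2/n$, so

$$\mathcal R_{\rm P}(\kappa)\ge cr,\qquad\mathcal R_{\rm LS}(\kappa)\ge cr.\tag{14}$$

This proves the theorem for $\kappa$ below any fixed constant. From now on we assume that $\kappa$ exceeds a large universal constant.

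*Step 2: hiding a missing tail.* Let $P\in\mathcal P_1$ be log-concave on $\mathbb R$. Choose $S=(-\infty,a]$ with $P(S)=e^{-r/2}$. Then $\varepsilon:=P(S^c)$ lies in $[r/3,r/2]$. Let $Q=Q_S$ be given by (4) with $\beta=1$. Its potential is $V+\frac12(x-a)_+^2$ plus a constant, so $Q$ is log-concave and lies in $\mathcal P_2$.

Let $P_j\in\mathcal P_2$ be the product measure with $Q$ in coordinate $j$ and $P$ in the other $M-1$ coordinates. The likelihood of index $k$ is proportional to $\prod_i(q/p)(X_{ik})$. This takes its largest possible value, $Z^{-n}$, when all $n$ observations of coordinate $k$ lie in $S$.

For each $k\ne J$, that happens independently with probability $\tau$. If it happens for some such $k$, then maximum likelihood errs with conditional probability at least $1/2$. By (13) and (5),

$$\mathcal R(\mathcal F)\ge\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\ge\tfrac12\mathbf E(X-a)_+^2-r/2.\tag{15}$$

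*Step 3: the Poincaré class.* Take $p(x)\propto\exp(-\sqrt{1+x^2/\sigma^2})$ with $\sigma\ge1$. Since $q\le2p$, both $P$ and $Q$ have variance $O(\sigma^2)$. By (F4) and (F1), we may choose $\sigma^2=c\kappa$ so that every $P_j$ has $2C_{\rm P}\le\kappa$.

As $|V'|\le1/\sigma$, we have $P(X>a+\sigma)\ge\varepsilon/e$. Hence $\mathbf E(X-a)_+^2\ge\sigma^2\varepsilon/e\ge c\kappa r$.

*Step 4: the log-Sobolev class.* Take $P=N(0,\sigma^2)$ with $\sigma^2=\kappa/2$. By (F1), every $P_j$ has $2C_{\rm LS}\le\kappa$.

Put $s=a/\sigma$, so that $0\le s\le\sqrt{2\log(1/\varepsilon)}$. The hazard bound gives $\bar\Phi\big(s+\frac1{1+s}\big)\ge e^{-2}\varepsilon$. Hence

$$\mathbf E(X-a)_+^2\ge\frac{e^{-2}\sigma^2\varepsilon}{(1+s)^2}\ge\frac{c\,\kappa r}{\log(e+1/r)}.$$

In both classes, a fixed convex combination of (14) and (15) gives the lower bound $c\big(r+\mathbf E(X-a)_+^2\big)$. Together with Steps 3 and 4, this completes the proof. ∎
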